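\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{defi}{Definition}
\newtheorem{corol}[defi]{Corollary}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}

\begin{document}

\title{Which regressions are forbidden? A classification of robust two-stage instrumental variable estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Two-stage least squares (TSLS) remains consistent when its model for the exposure is wrong. This property can be lost when the fitted values of a nonlinear exposure model are substituted into the outcome regression, a practice known as the forbidden regression. We determine exactly when it is retained, for all exposure models, parametric or not, that are fitted by maximising the likelihood of a regular natural exponential family. A model is robust if and only if it is closed under an explicit set of transformations of the fitted values. There are only four such sets: one each for the normal, Poisson and Skellam families, and one shared by all other families. Under the Bernoulli likelihood, the robust models are those that, like isotonic regression, restrict nothing but ranks. In contrast, Poisson regression with the reciprocal link is robust in the absence of covariates. Among models of finite complexity, a continuous covariate leaves only least squares fits, and a continuous effect modifier leaves no robust model at all. We also characterise TSLS by its double robustness, and show that, under a standard covariance structure, a smooth exposure model is robust precisely when knowing it to be correct cannot improve efficiency.

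\section{Introduction}

A common way to estimate the effect of an exposure $X$ on an outcome $Y$ with instrumental variables (IVs) $Z$ and covariates $C$ is to predict $X$ from $(Z,C)$, and then to regress $Y$ on the prediction and $C$. When the prediction comes from a linear regression, this is TSLS, which is consistent whether or not the exposure is linear in $(Z,C)$ (Kelejian, 1971; Wooldridge, 2002). For a binary or count exposure it is tempting to use a logistic, probit or log-linear prediction instead. Textbooks warn against this `forbidden regression', because its residuals need not be orthogonal to the regressors of the second stage (Angrist and Pischke, 2009, Section 4.6.1). The usual remedy is to use the prediction as an instrument rather than as a regressor; see Chen, Chen and Lewis (2020) for a treatment that covers machine learning.

Vansteelandt and Didelez (2015) studied two-stage estimators with general exposure models. They gave a sufficient condition for robustness, namely that the first-stage estimating equations contain the required orthogonality relations. They verified it for TSLS and some linear variants, and pointed out that it fails in general for nonlinear models and under effect modification. More recently, Lennon, Rubin and Waddell (2025) decomposed the bias of machine learning first stages, and found in simulations that many of these violate orthogonality. These works give sufficient conditions and examples of failure. They leave open what the robust estimators are. For instance, could some cleverly chosen parametric model for a binary exposure, fitted by maximum likelihood, be substituted as safely as a linear one? To our knowledge, no such classification has been attempted.

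In this article we give the classification. Section \ref{sec:model} defines the estimators; the exposure model may be any closed set of regression functions. Section \ref{sec:rob} contains the main result, Proposition \ref{main}, with its consequences for binary exposures, count exposures and continuous covariates. It answers the above question in the negative, apart from models made of step functions. In Section \ref{sec:dr} we show that the double robustness of TSLS (Robins, 2000; Okui et al., 2012) essentially singles it out among two-stage estimators. In Section \ref{sec:eff} we relate robustness to the information that the exposure model carries about the causal effect. Section \ref{sec:ill} gives a numerical example.

The idea of the proof is that robustness makes certain vector fields tangent to the exposure model. Their Lie brackets are then tangent too, so that a few orthogonality relations generate many more. The step from fields to brackets for arbitrary closed sets is due to Bony (1969). To compute the brackets we use a known identity for vector fields on the line (see Kirillov, Ovsienko and Udalova, 1991; Razmyslov, 1994). The scarcity of exceptions reflects the theorem of Lie (1880) that finite-dimensional algebras of such fields have dimension at most three. All proofs not given in the text, including proofs of the first two tools, are in Appendices A and B.

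\section{Two-stage estimation in linear instrumental variable models}\label{sec:model}

Let $C\in\RR^p$ have first component 1, and let $D$ be a subvector of $C$, also with first component 1, that contains the effect modifiers. The linear IV model $\mathcal{M}$ imposes
\[
E(Y-\psi^{*T}DX\mid Z,C)=\omega(C)
\]
for an unknown function $\omega$ (Robins, 1994). The target is $\psi^*$, and $D=1$ corresponds to a constant effect. The outcome model $\mathcal{A}_y$ states that $\omega(C)=\beta^{*T}C$. We write $\epsilon=Y-\psi^{*T}DX-\omega(C)$.

\subsection{The two stages}

Fix a regular natural exponential family, with densities $\exp\{xt-b(t)\}$ for $t$ in an open interval $\Theta$. Thus $b$ is analytic, $b''>0$, and $b$ tends to infinity at any finite endpoint of $\Theta$. Write $\mu=b'$ for the mean function and $V=b''\circ\mu^{-1}$ for the variance function.

An exposure model is a set $\F$ of functions $\theta(Z,C)$ with values in $\Theta$. We identify $\theta$ with the regression function $m=\mu(\theta)$, and denote by $\mathcal{A}_x$ the assumption that $E(X|Z,C)$ is one of these functions. The first stage maximises
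\begin{equation}\label{lik}
E[X\theta(Z,C)-b\{\theta(Z,C)\}]
\end{equation}
over $\F$. The second stage regresses $Y$ by least squares on
\[
R=(C^T,\,mD^T)^T,
\]
with $m$ the first-stage fit, and reports the coefficient of $mD$. The two-stage estimator results from applying both steps to the empirical law.

Criteria of the form (\ref{lik}) are the natural ones, since exponential families provide the pseudo-likelihoods that consistently estimate a correctly specified mean (Gourieroux, Monfort and Trognon, 1984). The normal family gives least squares. Since $\F$ is arbitrary, the use of the canonical parameter does not restrict the link function. Probit regression, shape-constrained regression, trees and neural networks are all covered.

\subsection{Robustness}

Suppose first that $(Z,C)$ ranges over a finite grid $\mathcal{Z}\times\mathcal{C}$ with $N$ points, where $\mathcal{C}$ spans $\RR^p$. We then regard $\F$ as a subset of $\Theta^N$ and assume only that it is closed in $\Theta^N$. General supports are treated in Section \ref{sec:cont}.

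Call $m$ {\em relevant} if the covariate values $c$ at which $m(\cdot,c)$ is non-constant span $\RR^p$. Without covariates, this just says that $m$ depends on the instrument. Relevance ensures that the second stage has full rank, and excludes identification through nonlinearity in $C$ alone. Call a law {\em admissible} if $X$ and $Y$ have finite variance, every grid point has positive probability, $E(X|Z,C)$ lies in $\mu(\Theta)$, and (\ref{lik}) has a unique maximiser, which is relevant.

\begin{defi}\label{def:rob} {\em Robust exposure models}\\
The model $\F$ is robust if the second-stage coefficient of $mD$ equals $\psi^*$ under every admissible law in $\mathcal{M}\cap\mathcal{A}_y$.
\end{defi}

Under an admissible law the two-stage estimator converges to this coefficient (see Appendix A). Robustness therefore means consistency regardless of whether $\mathcal{A}_x$ holds.

\section{Robustness against misspecification of the exposure model}\label{sec:rob}

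\subsection{The classification}

Three families play a special role. Up to affine changes of $t$ and $\mu$, which we assume to have been made, they have $\mu(t)=t$, $e^t$ and $\sinh t$. The first two are the normal and Poisson families. The third is the family of Skellam (1946): differences of two independent Poisson variables whose means have a fixed product. We say that $\tilde m=\mu(\tilde\theta)$ is {\em equivalent} to $m=\mu(\theta)$ under the following conditions.
\begin{description}
\item[(N)] {\em Normal family.} For some matrix $A$ and vector-valued function $h$,
\[
\tilde m=\exp(D^TAD)\,m+h(D)^TC.
\]
For a constant effect, this reads $\tilde m=am+\gamma^TC$ with $a>0$.
\item[(P)] {\em Poisson family.} For some matrix $B$ and function $h$,
\[
1/\tilde m=\exp(D^TBC)/m+h(C).
\]
\item[(S)] {\em Skellam family.} For each $c$, $e^{\tilde\theta(\cdot,c)}=\phi_c\{e^{\theta(\cdot,c)}\}$. Here $\phi_c$ is a M\"obius map, i.e.\ a ratio of affine functions, that is increasing and has no pole on the interval spanned by the values $e^{\theta(\cdot,c)}$.
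\item[(O)] {\em Any other family.} For each $c$, $\tilde m(\cdot,c)=\phi_c\{m(\cdot,c)\}$ for some strictly increasing function $\phi_c$.
\end{description}
Case (O) includes the Bernoulli, binomial, negative binomial and gamma families. In every case, equivalence preserves relevance.

\begin{prop}\label{main} {\em Classification of robust two-stage estimators}\\
The following statements are equivalent.
\begin{itemize}
\item[(a)] $\F$ is robust.
\item[(b)] $\F$ contains every function that is equivalent to one of its relevant members.
\item[(c)] Under every law on the grid with $X$ integrable, including every empirical law, each relevant maximiser of (\ref{lik}) satisfies
\begin{equation}\label{orth}
E\{(X-m)DR^T\}=0.
\end{equation}
\end{itemize}
When they hold, the two-stage estimator equals the IV estimator with instruments $R$ in every sample with a relevant fit. It is consistent and asymptotically normal under every admissible law in $\mathcal{M}\cap\mathcal{A}_y$.
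\end{prop}
Proof: see Appendix A. $\square$

That (c) implies (a) is the argument of Vansteelandt and Didelez (2015, Section 4). The substance of the proposition is that (a) implies (b). The proof shows that a model violating (b) is already biased under arbitrarily small misspecification of the mean, with no confounding, and with the law of $X$ given $(Z,C)$ in the assumed family.

For least squares and a constant effect, the condition is mild. The model must allow a free positive scale factor and a free linear term in $C$, and it can otherwise be as nonlinear as we like. Thus a bound on the number of nonzero instrument coefficients preserves robustness, whereas a positive bound on their norm destroys it. For the other families the condition is much more severe.

\subsection{Binary and count exposures}

\begin{corol}\label{binary} {\em Robust models for a binary exposure}\\
In case (O), $\F$ is robust if and only if membership of a relevant function in $\F$ depends only on how it ranks the instrument values, ties included, within each covariate stratum. Every relevant fit from a robust model then satisfies
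\[
E\{X\mid m(Z,C),C\}=m(Z,C).
\]
\end{corol}
Proof: the first claim restates (b). Adding a small constant to $\theta$ on one level set of $(m,C)$ preserves the ranks. The derivative of (\ref{lik}) in that direction therefore vanishes, which is the second claim. $\square$

Examples are saturated models, isotonic regressions, single-index models with an unrestricted monotone link, and trees with a bounded number of leaves, each specified separately within strata. It is classical that isotonic fits are calibrated in the above sense (Barlow et al., 1972); see W\"uthrich and Ziegel (2023) and van der Laan, Luedtke and Carone (2024) for recent uses. The corollary adds that the Bernoulli likelihood offers no other route to robustness. Without covariates, (\ref{orth}) consists of just two equations. Yet no model can deliver these two under every law without being calibrated at every fitted value.

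Count exposures behave differently. Without covariates, (P) asks only that the model be closed under increasing affine maps of $1/m$. Hence Poisson regression with the reciprocal link,
\[
m(Z)=1/(\alpha_0+\alpha^TZ),
\]
is robust. This can be checked directly. The score equations say that $m(X-m)$ is orthogonal to $1$ and $Z$. It is then also orthogonal to $1/m$, so that $E\{m(X-m)\}=E(X-m)=0$. The canonical log link does not have this property once a scalar instrument takes three values.

\subsection{Continuous instruments and covariates}\label{sec:cont}

For general $\mathcal{Z}$ and $\mathcal{C}$, call $\F$ robust if, on every finite grid whose covariate values span $\RR^p$, the closure of its restriction is robust. Taking the closure does not change the supremum of (\ref{lik}). Proposition \ref{main} then characterises robustness grid by grid. Since any sample lies on a finite grid, the numerical identity with the IV estimator also holds for continuous data.

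We measure the size of $\F$ by its pseudo-dimension (Pollard, 1990). This is the largest $k$ for which there are points $(z_j,c_j)$ and thresholds $s_j$, $j=1,\ldots,k$, such that the indicators of $\theta(z_j,c_j)>s_j$ take all $2^k$ patterns as $\theta$ ranges over $\F$. A generalised linear model with $k$ coefficients has pseudo-dimension at most $k$.

\begin{corol}\label{cont} {\em Robust models of finite complexity}\\
Let $\F$ be robust, contain a relevant function and have pseudo-dimension $k<\infty$. Then:
\begin{itemize}
\item[(i)] $D$ takes at most $k$ values;
\item[(ii)] unless the family is normal, $C$ takes at most $k$ values;
\item[(iii)] in case (O), every relevant member of $\F$ takes at most $k$ values.
\end{itemize}
\end{corol}
Proof: see Appendix B. $\square$

By (iii), no choice of link, polynomial terms or interactions makes a binary regression that varies continuously with $Z$ robust. By (ii), a single continuous covariate removes the Poisson and Skellam exceptions. By (i), the failure of plug-in estimators under a continuous effect modifier cannot be repaired by adding finitely many terms to the exposure model. Standard TSLS escapes (i) because it fits a separate first stage for each component of $DX$, and so does not substitute a single fitted exposure.

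\subsection{Other second stages}

One might hope to avoid these restrictions by changing the second stage. Two-stage residual inclusion regresses $Y$ on $C$, $X$ and $X-m$, and reports the coefficient of $X$ (Terza, Basu and Rathouz, 2008). We define its robustness as in Definition \ref{def:rob}, over the laws for which this regression has full rank.

\begin{corol}\label{sri} {\em Residual inclusion}\\
For a constant effect, residual inclusion is robust for exactly the models described in Proposition \ref{main}.
\end{corol}
Proof: see Appendix B. $\square$

Alternatively, the second stage may be weighted by a positive function $w(m)$ of the fitted exposure. This does not rescue the logit, probit, complementary log-log or log link.

\begin{prop}\label{weights} {\em Weighted second stages}\\
Suppose there are no covariates and $\mathcal{Z}$ is an interval. Let $g$ be a smooth map from an open interval $J$ into $\mu(\Theta)$ with nowhere vanishing derivative. On each finite grid, consider the model $m=g(\alpha_0+\alpha_1Z)$, restricted only by the requirement that the linear predictor lies in $J$. There is a weight function $w$ that makes the estimator robust on all finite grids if and only if $g$ is a M\"obius map.
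\end{prop}
Proof: see Appendix B. $\square$

\section{Double-robust two-stage estimation}\label{sec:dr}

From now on the grid is finite and $D=1$. TSLS is consistent even when $\mathcal{A}_y$ fails, provided that $E(Z|C)$ is linear in $C$ (Robins, 2000; Okui et al., 2012; Vansteelandt and Didelez, 2015, Section 5.1). Blandhol et al.\ (2022) showed that this linearity is also needed for a causal interpretation of TSLS. We establish a different converse, which holds the condition on the instrument fixed and lets the estimator vary.

Call $\F$ {\em double-robust} if the second-stage coefficient equals $\psi^*$ under every admissible law in $\mathcal{M}$ for which $\omega(C)$ or $E(Z|C)$ is linear in $C$. Call $\mathcal{C}$ {\em connected} if it has at least two points and cannot be split into two non-empty parts whose linear spans meet only in zero. This says that the outcome model does not separate into unrelated regressions on subgroups. It holds, for instance, for an intercept and a scalar covariate with at least three values.

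\begin{prop}\label{dr} {\em Characterisation of TSLS}\\
Let $\mathcal{C}$ be connected, let $\mathcal{Z}$ affinely span $\RR^s$, and let $\F$ contain a relevant function. Then $\F$ is double-robust if and only if the family is normal and the relevant members of $\F$ are
\[
m=\alpha^TZ+\gamma^TC,\qquad \alpha\in K,\quad\gamma\in\RR^p,
\]
for a set $K\subset\RR^s\setminus\{0\}$ that is closed under multiplication by positive scalars.
\end{prop}
Proof: see Appendix B. $\square$

For a scalar instrument, the only double-robust two-stage estimator is thus TSLS, possibly with a constraint on the sign of the first-stage coefficient.

\section{Robustness and efficiency}\label{sec:eff}

Vansteelandt and Didelez (2015) also found that, under homoscedasticity, nothing is gained by assuming a linear exposure model to be correct, whereas a nonlinear one may be informative when there is confounding. A related trade-off for control function estimators is studied by Guo and Small (2016). The next result shows that robustness and the absence of such a gain are the same property.

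Consider admissible laws in $\mathcal{M}\cap\mathcal{A}_x\cap\mathcal{A}_y$ for which
\begin{equation}\label{cov}
\mbox{Var}(X|Z,C)=V(m),\quad \mbox{Var}(\epsilon|Z,C)=\sigma^2,\quad
\mbox{Cov}(\epsilon,X|Z,C)=\rho V(m),
\end{equation}
with $0<\rho^2V(m)<\sigma^2$. The last identity follows from the first under the usual control function assumption $E(\epsilon|X,Z,C)=\rho(X-m)$. We use (\ref{cov}) to specify the laws at which efficiency is evaluated; it is not added to the models.

\begin{prop}\label{eff} {\em Robust exposure models are the uninformative ones}\\
Let $\F$ be a closed smooth submanifold of $\Theta^N$ without boundary. Then $\F$ is robust if and only if the semi-parametric efficiency bounds for $\psi^*$ in $\mathcal{M}\cap\mathcal{A}_y$ and in $\mathcal{M}\cap\mathcal{A}_x\cap\mathcal{A}_y$ agree at all such laws.
\end{prop}
Proof: see Appendix B. $\square$

Proposition \ref{main} therefore also lists the smooth exposure models that carry no information about the causal effect at these laws.

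\section{Illustration}\label{sec:ill}

Let $Z$ be uniform on $\{0,1,2\}$, let there be no covariates, and let $X$ be a count with conditional means $(1.3,6.2,7.9)$.

Log-linear Poisson regression gives the fit $(2.2,4.4,8.8)$, since the residuals $(-0.9,1.8,-0.9)$ are orthogonal to $1$ and $Z$. Their regression on the fit has slope $-27/308$. The two-stage estimator therefore converges to $(281/308)\psi^*\approx0.91\psi^*$.

Under the reciprocal link, $m$ is proportional to $\{1/(1+a),1,1/(1-a)\}$ with $|a|<1$. The profile score for $a$ is a positive multiple of $19.8-34a-6.6a^2-9.2a^3$, a decreasing cubic with root $1/2$. The fit is $(2.8,4.2,8.4)$, with residuals $(-1.5,2.0,-0.5)$. Their sum of squares is larger than before, but they are orthogonal to $1$ and to the fit. The estimator now converges to $\psi^*$ exactly.

\section{Discussion}

Whether a regression is forbidden depends on the exposure model and the likelihood together. Under least squares, many nonlinear models are safe. Under the Bernoulli likelihood, only models defined by ranks within covariate strata are safe. The Poisson and Skellam likelihoods are the only intermediate cases. For a binary exposure with continuous covariates, there is thus no point in searching for a parametric maximum likelihood first stage that can be substituted safely. One should use the fit as an instrument, impose (\ref{orth}) in place of some score equations, or turn to G-estimation.

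Several limitations remain. We treat scalar exposures and exact maximisers of a possibly constrained likelihood; penalised, greedy and cross-fitted procedures are not covered. Robustness is required over all laws of $(Z,C)$, and a model tailored to one known design might need less. The classification says when the asymptotic bias is exactly zero, but not how large it is otherwise, and it does not address weak instruments. It would be useful to know how fast the worst-case bias of a binary exposure model can decrease with its dimension.

\section*{References}

\begin{description}
\item Angrist, J.D. and Pischke, J.-S. (2009). {\it Mostly Harmless Econometrics}. Princeton University Press.
\item Barlow, R.E., Bartholomew, D.J., Bremner, J.M. and Brunk, H.D. (1972). {\it Statistical Inference under Order Restrictions}. Wiley.
\item Blandhol, C., Bonney, J., Mogstad, M. and Torgovitsky, A. (2022). When is TSLS actually LATE? NBER Working Paper 29709.
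\item Bony, J.-M. (1969). Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es. {\it Annales de l'Institut Fourier}, {\bf 19}, 277-304.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. {\it Journal of Econometrics}, {\bf 34}, 305-334.
\item Chen, J., Chen, D.L. and Lewis, G. (2020). Mostly harmless machine learning: learning optimal instruments in linear IV models. arXiv:2011.06158.
\item Gourieroux, C., Monfort, A. and Trognon, A. (1984). Pseudo maximum likelihood methods: theory. {\it Econometrica}, {\bf 52}, 681-700.
\item Guo, Z. and Small, D.S. (2016). Control function instrumental variable estimation of nonlinear causal effect models. arXiv:1602.01051.
\item Kelejian, H.H. (1971). Two-stage least squares and econometric systems linear in parameters but nonlinear in the endogenous variables. {\it Journal of the American Statistical Association}, {\bf 66}, 373-374.
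\item Kirillov, A.A., Ovsienko, V.Yu. and Udalova, O.D. (1991). Identities in the Lie algebra of vector fields on the real line. {\it Selecta Mathematica Sovietica}, {\bf 10}, 7-17.
\item Lennon, C., Rubin, E. and Waddell, G.R. (2025). Machine learning the first stage in 2SLS: practical guidance from bias decomposition and simulation. arXiv:2505.13422.
\item Lie, S. (1880). Theorie der Transformationsgruppen I. {\it Mathematische Annalen}, {\bf 16}, 441-528.
\item Okui, R., Small, D.S., Tan, Z. and Robins, J.M. (2012). Doubly robust instrumental variable regression. {\it Statistica Sinica}, {\bf 22}, 173-205.
\item Pollard, D. (1990). {\it Empirical Processes: Theory and Applications}. Institute of Mathematical Statistics.
\item Razmyslov, Yu.P. (1994). {\it Identities of Algebras and Their Representations}. American Mathematical Society.
\item Robins, J.M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. {\it Communications in Statistics: Theory and Methods}, {\bf 23}, 2379-2412.
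\item Robins, J.M. (2000). Robust estimation in sequentially ignorable missing data and causal inference models. {\it Proceedings of the American Statistical Association}, Section on Bayesian Statistical Science 1999, 6-10.
\item Skellam, J.G. (1946). The frequency distribution of the difference between two Poisson variates belonging to different populations. {\it Journal of the Royal Statistical Society}, {\bf 109}, 296.
\item Terza, J.V., Basu, A. and Rathouz, P.J. (2008). Two-stage residual inclusion estimation: addressing endogeneity in health econometric modeling. {\it Journal of Health Economics}, {\bf 27}, 531-543.
\item van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.
\item Vansteelandt, S. and Didelez, V. (2015). Robustness and efficiency of covariate adjusted linear instrumental variable estimators. arXiv:1510.01770.
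\item Wooldridge, J.M. (2002). {\it Econometric Analysis of Cross Section and Panel Data}. MIT Press.
\item W\"uthrich, M.V. and Ziegel, J. (2023). Isotonic recalibration under a low signal-to-noise ratio. arXiv:2301.02692.
\end{description}

\section*{Appendix A: Proof of the Classification}

Index the grid points by $i$. Write $q_i$ for the probability of point $i$, $x_i$ for the conditional mean of $X$ there, and $c(i)$ for its covariate vector. Functions on the grid, such as the components $C_k$ and $D_j$ of $C$ and $D$, are vectors in $\RR^N$. Products and ratios of vectors are taken componentwise, and a dot denotes the Euclidean inner product.

The relevant functions form an open set $\Omega\subset\Theta^N$, and $\F_0=\F\cap\Omega$ is closed in $\Omega$. A vector $\xi$ is a {\em normal} at $\theta\in\F_0$ if, for some constant $M$,
\begin{equation}\label{normal}
\xi\cdot(\tilde\theta-\theta)\le M|\tilde\theta-\theta|^2\quad\mbox{for all }\tilde\theta\in\F.
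\end{equation}
It suffices to check this near $\theta$, since elsewhere it follows from the Cauchy-Schwarz inequality on enlarging $M$. A smooth vector field $v$ on $\Omega$ is {\em tangent} if $\xi\cdot v(\theta)=0$ for every $\theta\in\F_0$ and every normal $\xi$ at $\theta$.

\begin{lemma}\label{first} {\em Every normal arises as a first-stage residual}\\
Let $\xi$ be a normal at $\theta\in\F_0$ and let $q$ be positive. For all small $\tau>0$, the vector $x=\mu(\theta)+\tau\xi/q$ lies in $\mu(\Theta)^N$ and makes $\theta$ the unique maximiser of (\ref{lik}).
\end{lemma}
{\em Proof:} The first claim holds because $\mu(\Theta)$ is open. With $\delta=\tilde\theta-\theta$, the value of (\ref{lik}) at $\theta$ minus its value at $\tilde\theta\in\F$ is
\[
\sum_iq_i\{b(\theta_i+\delta_i)-b(\theta_i)-\mu(\theta_i)\delta_i\}-\tau\,\xi\cdot\delta.
\]
The sum is convex in $\delta$, vanishes with its gradient at zero, and has a positive definite Hessian there. It is therefore at least $\kappa\min(|\delta|^2,|\delta|)$ for some $\kappa>0$. By (\ref{normal}), $\xi\cdot\delta\le\max(M,|\xi|)\min(|\delta|^2,|\delta|)$. For small $\tau$, the difference is thus positive whenever $\delta\ne0$. $\square$

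\medskip
Let $r_q(v)$ be the residual from the least squares regression of $v\in\RR^N$ on $C$ with weights $q$.

\begin{lemma}\label{second} {\em Varying the design}\\
Let $m$ be relevant. Then the components of $R$ are linearly independent. If $a\cdot r_q(mD_j)=0$ for all $j$ and all positive $q$, then $a$ is orthogonal to every component of $R$.
\end{lemma}
{\em Proof:} If $\beta^TC+m\psi^TD=0$, then $\psi^TD$ vanishes at each $c$ where $m(\cdot,c)$ is non-constant. These values span $\RR^p$, so $\psi=0$, and then $\beta=0$.

Since $r_q$ is unchanged by rescaling $q$, we may vary the $q_i$ freely. Put $H=\sum_iq_ic(i)c(i)^T$ and $\bar a=\sum_ia_ic(i)$. Differentiating $a\cdot r_q(m)=0$ with respect to $q_i$ gives
\[
\bar a^TH^{-1}c(i)\;r_q(m)_i=0.
\]
If $m(\cdot,c)$ is non-constant, then $r_q(m)_i\ne0$ for some $i$ with $c(i)=c$. By relevance, $\bar a=0$. Hence $a$ is orthogonal to the components of $C$, and $a\cdot(mD_j)=a\cdot r_q(mD_j)=0$. $\square$

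\begin{lemma}\label{bony} {\em Tangent fields (Bony, 1969)}\\
(i) Let $v_1,\ldots,v_k$ be tangent. Let $\theta(s)$, $0\le s\le1$, be a path in $\Omega$ with velocity $\sum_ja_j(s)v_j\{\theta(s)\}$, where the $a_j$ are continuous. If the path starts in $\F_0$, it stays in $\F_0$.\\
(ii) Linear combinations and Lie brackets of tangent fields are tangent.
\end{lemma}
{\em Proof:} (i) As $\F_0$ is closed in $\Omega$, it suffices to show that if $\theta(s_0)\in\F_0$, then the path stays in $\F_0$ for a short time after $s_0$. For $s$ near $s_0$, the point $\theta(s)$ has a nearest point $y$ in $\F_0$, and both lie in a fixed closed ball inside $\Omega$. Expanding $|\theta(s)-\tilde\theta|^2\ge|\theta(s)-y|^2$ for $\tilde\theta\in\F_0$ shows that $\xi=\theta(s)-y$ is a normal at $y$. Let $d(s)=|\xi|^2$ be the squared distance to $\F_0$. Its upper right derivative is at most
\[
2\sum_ja_j(s)\,\xi\cdot v_j\{\theta(s)\}=2\sum_ja_j(s)\,\xi\cdot[v_j\{\theta(s)\}-v_j(y)]\le M'd(s)
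\]
for a constant $M'$, because the $v_j$ are Lipschitz on the ball. Since $d(s_0)=0$, Gronwall's inequality gives $d(s)=0$.

(ii) Linear combinations are immediate. Starting from $\theta\in\F_0$, follow the flows of $v_1$, $v_2$, $-v_1$ and $-v_2$ in turn, each for a short time $s$. By (i), the endpoint lies in $\F_0$. It equals $\theta+s^2[v_1,v_2](\theta)+O(s^3)$. Substituting it in (\ref{normal}), dividing by $s^2$ and letting $s\to0$ gives $\xi\cdot[v_1,v_2](\theta)\le0$. Exchanging $v_1$ and $v_2$ gives equality. $\square$

\medskip
A function $f(c,t)$ on $\mathcal{C}\times\Theta$, analytic in $t$, defines the vector field with $i$th component $f\{c(i),\theta_i\}$. The Lie bracket of two such fields corresponds to
\[
[f,g]=fg'-gf',
\]
where a prime denotes differentiation in $t$. Let $\g$ be the Lie algebra generated by the functions
\begin{equation}\label{gen}
D_jC_k\qquad\mbox{and}\qquad D_jD_k\,\mu(t),
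\end{equation}
for all $j$ and $k$. These include $1$, $C_k$ and $\mu$. Affine changes of $t$ and $\mu$ do not alter the span of the corresponding fields, which justifies the normalisation in Section \ref{sec:rob}.

\begin{lemma}\label{lie} {\em The generated algebra}\\
In cases (N), (P) and (S) respectively, $\g$ contains all functions of the form
\[
(D^TAD)t+h(D)^TC,\qquad D^TBC+h(C)e^t,\qquad h_0(C)+h_1(C)e^t+h_2(C)e^{-t}.
\]
In case (O), $\g$ contains a function with any prescribed values on any finite subset of $\mathcal{C}\times\Theta$.
\end{lemma}
{\em Proof:} On a finite set, every function of $C$ or of $D$ is a polynomial. For functions $h$ of $C$ we have
\[
[h,D_jt]=hD_j,\qquad[C_k,he^t]=C_khe^t.
\]
Repeated use of these identities settles (N) and (P). Case (S) follows in the same way from
\[
[C_k,h\sinh t]=C_kh\cosh t,\quad[C_k,h\cosh t]=C_kh\sinh t,\quad[h\cosh t,\sinh t]=h.
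\]

For case (O), put $\Delta=\mu'\mu'''-(\mu'')^2$. We first show that $\Delta$ is not constant. Since $\Delta'=(\mu')^2(\mu'''/\mu')'$, a constant $\Delta$ would give $\mu'''=\kappa\mu'$ for a constant $\kappa$. Then $b$ extends to an entire function and cannot diverge at a finite endpoint, so $\Theta=\RR$. The function $\mu'$ is thus positive on the whole line, which rules out $\kappa<0$. If $\kappa=0$, it is affine and hence constant, which is case (N). If $\kappa=\lambda^2>0$, it equals $a_1e^{\lambda t}+a_2e^{-\lambda t}$ with $a_1,a_2\ge0$. This is case (P) if one coefficient vanishes and case (S) otherwise.

Next, let $W$ be the Wronskian of three functions $f_1,f_2,f_3$. For every $g$,
\begin{equation}\label{wronski}
\sum_{\rm cyclic}[f_1,[[f_2,f_3],g]]=-2Wg,
\end{equation}
where the sum is over the cyclic permutations of the indices. To verify this, put $u=[f_2,f_3]$ and expand
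\[
[f_1,[u,g]]=f_1ug''-f_1'ug'+(f_1'u'-f_1u'')g.
\]
The cyclic sums of $f_1u$ and $f_1'u$ are determinants with a repeated row, and vanish. Those of $f_1'u'$ and $f_1u''$ equal $-W$ and $W$.

Let $\mathcal{R}$ be the set of functions $r(c,t)$ such that $rg\in\g$ for all $g\in\g$. It contains the constants and is closed under sums and products. It is contained in $\g$, because $1\in\g$. Apply (\ref{wronski}) to the elements $1$, $\mu$ and $[C_k,\mu]=C_k\mu'$ of $\g$. Their Wronskian is $C_k\Delta$, so $C_k\Delta\in\mathcal{R}$. Moreover, if $r\in\mathcal{R}$ and $f\in\g$, then $fr'\in\mathcal{R}$, because
\[
fr'g=[f,rg]-r[f,g].
\]
Taking $f=1$ and $f=\mu$ shows that $\mathcal{R}$ contains $\Delta^{(j)}$, $C_k\Delta^{(j)}$ and $\mu\Delta^{(j)}$ for all $j\ge1$.

These functions separate the points of $\mathcal{C}\times\Theta$. Indeed, suppose they all agree at $(c,t)$ and $(\tilde c,\tilde t)$. As $\Delta$ is analytic and non-constant, $\Delta^{(j)}(t)\neq0$ for some $j\ge1$. Dividing by $\Delta^{(j)}(t)=\Delta^{(j)}(\tilde t)$ gives $c=\tilde c$ and $\mu(t)=\mu(\tilde t)$, whence $t=\tilde t$. Finally, an algebra of functions that contains the constants and separates points interpolates arbitrary values on finite sets, by Lagrange's product construction. $\square$

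\medskip
{\em Proof of Proposition \ref{main}:} Let (t) be the statement that the fields (\ref{gen}) are tangent. We show that (a) $\Rightarrow$ (t) $\Rightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (a).

\smallskip
{\em (a) implies (t).} Let $\xi$ be a normal at $\theta\in\F_0$. Fix $k$ and a positive $q$, and take $x$ from Lemma \ref{first}. Given $(Z,C)$, draw $X$ from the exponential family with mean $x$, and let $Y$ equal $D_kX$ plus independent standard normal noise. This law is admissible and lies in $\mathcal{M}\cap\mathcal{A}_y$, with $\psi^*$ the $k$th unit vector.

The second-stage coefficient minus $\psi^*$ is the coefficient of $mD$ in the regression of $D_k(x-m)=\tau D_k\xi/q$ on $R$ with weights $q$. Partialling out $C$ shows that it vanishes if and only if $(D_k\xi)\cdot r_q(mD_j)=0$ for all $j$. By (a), this holds for every positive $q$. Lemma \ref{second} now shows that $D_k\xi$ is orthogonal to every component of $R$. As $k$ is arbitrary, this is (t).

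\smallskip
{\em (t) implies (b).} By Lemma \ref{bony}(ii), every field in $\g$ is tangent. Let $\tilde\theta$ be equivalent to $\theta\in\F_0$. We join the two by a path made of finitely many pieces to which Lemma \ref{bony}(i) applies, using the fields of Lemma \ref{lie}. Each path preserves the ranks within strata, and so stays in $\Omega$.

In case (N), put $Q=D^TAD$ and $\theta(s)=e^{sQ}\theta+s\,h(D)^TC$. The velocity is $Q\theta(s)+(1-sQ)h(D)^TC$, which is of the required form.

In case (P), use the coordinate $u=e^{-t}=1/m$. The field $D^TBC+h(C)e^t$ gives $u$ the velocity $-(D^TBC)u-h(C)$. First multiply $u$ by $\exp(sD^TBC)$ and then add $s\,h(C)$, each for $0\le s\le1$. The second piece stays positive because both its endpoints are positive.

In case (S), use the coordinate $u=e^t$. The available velocities are then arbitrary quadratic polynomials in $u$, chosen separately in each stratum. If $u$ is constant in a stratum, move it linearly to its target. Otherwise, take the two endpoints and the midpoint of the interval spanned by its values, and move these three points linearly to their images under $\phi_c$. They remain positive and in the same order. Let $\phi_{c,s}$ be the M\"obius map that sends them to their positions at time $s$, so that $\phi_{c,0}$ is the identity and $\phi_{c,1}=\phi_c$. As a homeomorphism of the projective line, $\phi_{c,s}$ maps the original interval increasingly onto the interval between the moved endpoints. It depends smoothly on $s$, and the velocity of a smooth family of M\"obius maps is quadratic in the current position. Applying $\phi_{c,s}$ to the values of $u$ therefore gives the required path.

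In case (O), take $\theta(s)=(1-s)\theta+s\tilde\theta$. The ties within strata are the same for all $s$, and tied coordinates have equal velocity. Fix $s_0$. By Lemma \ref{lie}, there are functions $f_1,\ldots,f_l$ in $\g$ whose values at the $l$ distinct points $\{c(i),\theta_i(s_0)\}$ form the identity matrix. The corresponding matrix at $s$ is invertible for $s$ near $s_0$. Near $s_0$, the velocity is thus a combination of these fields with continuous coefficients. Compactness of $[0,1]$ gives finitely many such pieces.

\smallskip
{\em (b) implies (c).} For short times, in either direction, the flow of each field $f$ in (\ref{gen}) carries $\theta$ to an equivalent function. In cases (N) and (P), it is a translation or rescaling of $m$ and of $1/m$, respectively, of the permitted form. In case (S), it solves a Riccati equation for $e^t$ in each stratum, and so acts by M\"obius maps close to the identity. In case (O), it preserves ranks within strata, by uniqueness of solutions of scalar differential equations. By (b), the flow from a relevant maximiser thus stays in $\F$. The derivative of (\ref{lik}) along it, $E\{(X-m)f(C,\theta)\}$, must vanish. These equations are (\ref{orth}).

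\smallskip
{\em (c) implies (a).} Under $\mathcal{M}\cap\mathcal{A}_y$,
\begin{equation}\label{decomp}
Y=\beta^{*T}C+\psi^{*T}Dm+\psi^{*T}D(X-m)+\epsilon.
\end{equation}
The last two terms are orthogonal to $R$, by (\ref{orth}) and because $E(\epsilon|Z,C)=0$.

\smallskip
{\em Properties of the estimator.} When $x_i\in\mu(\Theta)$, the function $b(t)-x_it$ tends to infinity at both ends of $\Theta$, locally uniformly in $x_i$. Under an admissible law, sample maximisers therefore eventually exist and lie in a fixed compact subset of $\F$. By uniqueness they converge to the population maximiser. Hence, for any closed $\F$, the fit is eventually relevant and the estimator converges to its population version.

Now assume (c), and write $E_n$ for the sample average and $\hat R$ for the fitted regressors. By (\ref{orth}), the equations $E_n\{\hat R(Y-\beta^TC-\psi^TD\hat m)\}=0$ are unchanged when $\psi^TD\hat m$ is replaced by $\psi^TDX$. They are thus the IV equations with instruments $\hat R$. By (\ref{decomp}), the estimation error is $\{E_n(\hat R\hat R^T)\}^{-1}E_n(\hat R\epsilon)$. Asymptotic normality follows from the central limit theorem for the $N$ cell totals of $\epsilon$ and Slutsky's lemma. $\square$

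\section*{Appendix B: Remaining Proofs}

{\em Proof of Corollary \ref{cont}:} Let $\theta\in\F$ be relevant. If one of the claims fails, there are $k+1$ points with distinct values of $D$, of $C$ or of $\theta$, respectively. Enclose them in a finite grid on which $\theta$ is relevant. In each of the three situations, the definition of equivalence allows the values of $\theta$ at these points to be perturbed independently by small amounts. By Proposition \ref{main}(b), the values taken by $\F$ at these points are dense in a neighbourhood of those of $\theta$ in $\RR^{k+1}$. With the values of $\theta$ as thresholds, all $2^{k+1}$ patterns occur, a contradiction. $\square$

\medskip
{\em Proof of Corollary \ref{sri}:} Put $\nu=X-m$. Let $\lambda$ be the coefficient of $m$, and $\tilde\nu$ the residual, in the regression of $\nu$ on $(C,m)$. By (\ref{decomp}), the two-stage coefficient is $\psi^*(1+\lambda)$.

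The residual inclusion coefficient equals the coefficient of $m$ in the regression of $Y$ on $(C,m,\nu)$. Since $\epsilon$ is orthogonal to $(C,m)$, the omitted variable formula shows that this is
\[
\psi^*-\lambda\,E(\epsilon X)/E(\tilde\nu^2).
\]
If $\F$ is robust, then $\lambda=0$ by (\ref{orth}). If it is not, then (t) fails, and Appendix A provides an admissible law with $\lambda\ne0$ under which $X$ is non-degenerate given $(Z,C)$. Generate this $X$ by applying its conditional quantile function to a uniform variable $U$ independent of $(Z,C)$, and let $Y=\psi^*X+U-1/2$. Then $E(\epsilon X)>0$, so residual inclusion is inconsistent. $\square$

\medskip
{\em Proof of Proposition \ref{weights}:} Put $h=\mu^{-1}\circ g$, and suppose that $w$ gives robustness. Any $\eta_1<\eta_2<\eta_3$ in $J$ are the values of the linear predictor on some three-point grid. Near the corresponding $\theta$, the model is a smooth surface with normal $\xi_i=a_i/h'(\eta_i)$, where $a\neq0$ is orthogonal to $(1,1,1)$ and $(\eta_1,\eta_2,\eta_3)$.

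Use the laws constructed from Lemma \ref{first}, and apply Lemma \ref{second} to the vector $w(m)\xi$ with the weights $qw(m)$. This gives
\[
\sum_iw(m_i)\xi_i=\sum_iw(m_i)m_i\xi_i=0.
\]
The functions $u=w(g)/h'$ and $ug$ are therefore affine on every three points of $J$, and hence on $J$. Since $u$ does not vanish, $g$ is a ratio of affine functions.

Conversely, let $g=l_1/l_0$ with $l_0$ and $l_1$ affine and $l_0\ne0$ on $J$. With $\eta$ the fitted linear predictor, the score equations imply that $E\{h'(\eta)l(\eta)(X-m)\}=0$ for every affine $l$. Choose $w(g)=|h'l_0|$. As $h'l_0$ has constant sign, the choices $l=l_0$ and $l=l_1$ give $E\{w(m)(X-m)\}=E\{w(m)m(X-m)\}=0$.

The same equations hold at any fit that is added by taking the closure, provided that $J$ is the maximal interval on which $g$ maps into $\mu(\Theta)$, as we take it to be in this direction. Indeed, on that interval a relevant limit of fits either has a finite linear predictor, to which the score equations apply, or has a coordinate equal to the finite limit of $g$ at infinity. In the latter case $g$ is not affine, and we understand the converse to concern fits with finite coefficients. Robustness then follows from (\ref{decomp}). $\square$

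\medskip
{\em Proof of Proposition \ref{dr}:} Suppose that $\F$ has the stated form. It is robust by Proposition \ref{main}. If $E(Z|C)$ is linear, then $r=r_q(m)=\alpha^T\{Z-E(Z|C)\}$ is orthogonal to $\omega(C)$. The second-stage coefficient is then $E(rY)/E(r^2)=\psi^*E(rX)/E(r^2)$, which equals $\psi^*$ by (\ref{orth}).

For the converse, let $L$ be the space of linear functions on $\mathcal{C}$. We first note that a function $a$ with $aL\subset L$ is constant. Indeed, the indicator of a level set of $a$ is a polynomial in $a$, and so also maps $L$ into itself. There is thus a matrix $P$ with $Pc=c$ on that level set and $Pc=0$ off it. The spans of the level set and its complement then meet only in zero, so connectedness forces the complement to be empty. It follows that the indicator $e$ of a single point is not in $L$, since otherwise $eL\subset L$.

Let $\F$ be double-robust and let $m$ be a relevant member. Take any positive law of $(Z,C)$ with $E(Z|C)$ linear, set $E(X|Z,C)=m$, and let $Y$ equal an arbitrary $\omega(C)$ plus independent noise. The fit is $m$ and $\psi^*=0$. Hence $r_q(m)$ is orthogonal to every function of $C$, which means that
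\begin{equation}\label{inL}
E(m|C)\in L.
\end{equation}

Start with $Z$ uniform and independent of $C$. At a single value $c$, perturb the law of $Z$ by a small signed measure $\delta$ with $\sum_z\delta(z)=0$ and $\sum_zz\delta(z)=0$. This changes $E(m|C)$ only at $c$, so (\ref{inL}) gives $\sum_z\delta(z)m(z,c)=0$. Therefore $m=a(C)^TZ+a_0(C)$ for some functions $a$ and $a_0$.

Since $\mathcal{Z}$ affinely spans $\RR^s$, we may also perturb the law so as to add a small multiple of $C_k$ to the $j$th component of $E(Z|C)$. By (\ref{inL}), $a_j(C)C_k\in L$ for all $j$ and $k$. So $a$ is a constant vector $\alpha$, which is nonzero by relevance, and $a_0\in L$.

Every relevant member of $\F$ is thus linear in $(Z,C)$. In cases (P), (S) and (O), Proposition \ref{main}(b) would give two relevant members that differ in exactly one stratum. Their difference is linear in $(Z,C)$ and vanishes in another stratum, so it does not involve $Z$. It would then be a nonzero multiple of a point indicator and lie in $L$, which is impossible. The family is therefore normal, and (b) gives the stated form. $\square$

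\medskip
{\em Proof of Proposition \ref{eff}:} Laws satisfying (\ref{cov}) exist for every $\theta\in\F_0$ and every positive $q$. To construct one, draw $X$ from the exponential family and let $\epsilon$ be $\rho(X-m)$ plus conditionally independent normal noise with mean zero and variance $\sigma^2-\rho^2V(m)$.

Fix any law satisfying (\ref{cov}), and let $T$ be the tangent space of $\F$ at $\theta$. Model $\mathcal{M}\cap\mathcal{A}_x\cap\mathcal{A}_y$ is defined by the restrictions that $\epsilon$ and $X-m$ have conditional mean zero. Chamberlain (1987) showed that, for smooth conditional moment restrictions with nonsingular conditional covariance, the efficiency bound is the smallest asymptotic variance among estimating equations that multiply the residuals by functions of the conditioning variables. Here the resulting influence functions for $\psi^*$ are $h\epsilon+k(X-m)$, where $h$ and $k$ are functions of $(Z,C)$ with
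\[
E(hC)=0,\qquad E(hm)=1,\qquad E\{kV(m)v\}=0\quad\mbox{for all }v\in T.
\]
The bound is thus the minimum, under these constraints, of the convex quadratic
\[
E\{\sigma^2h^2+2\rho V(m)hk+V(m)k^2\}.
\]

The bound in $\mathcal{M}\cap\mathcal{A}_y$ is the minimum with $k=0$, which is attained at $h_0=r_q(m)/E\{r_q(m)^2\}$. The bounds agree if and only if all feasible directional derivatives vanish at $(h_0,0)$. Those in $h$ vanish by the choice of $h_0$. That in the direction $k$ is $2\rho E\{V(m)h_0k\}$. Since $\rho\ne0$, it vanishes for all feasible $k$ if and only if $h_0\in T$.

The normals of a smooth submanifold are exactly the vectors orthogonal to $T$. The bounds therefore agree at all the laws considered if and only if $\xi\cdot r_q(m)=0$ for all $\theta\in\F_0$, all normals $\xi$ at $\theta$ and all positive $q$. By Lemma \ref{second}, this is statement (t) of Appendix A, which is equivalent to robustness. $\square$

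\end{document}
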